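# A Calibrated Norm for Tensor Completion with Unknown Rank and Reshaping

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether one convex norm can be nearly optimal for tensor completion when the suitable rank and the suitable reshaping are both unknown. For a known sampling distribution and a given number $m$ of observations, we construct a norm that we call the calibrated norm. For strongly convex Lipschitz losses, completion with this norm and a bound on the entries has excess risk $O(d\log(Km)/m)$ over every bounded $K$-mode tensor that is described by $d$ parameters. The description may use the CP, Tucker, tensor train or tensor ring format, any reshaping, and sums of such terms. No incoherence, conditioning or cross-validation is needed. We also show that calibration is necessary. Over a wide range of $m$, every norm has excess risk at least of order $\sqrt{n/m}$ for some sampling distribution and some rank-one tensor with mode dimension $n$, however it is tuned. Under uniform sampling, no norm on tensors with three or more modes is nearly optimal for all $m$, if $m$ may exceed the number of entries. The results are statistical, and we give no efficient algorithm for the calibrated norm.

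**Keywords** Tensor completion, Tensor norms, Reshaping, Oracle inequalities, Generalization bounds

## 1 Introduction

Tensor completion predicts the missing entries of a tensor from a sample of its entries. A common method minimizes the loss on the sample plus a convex norm that promotes low rank. Tensors have several notions of rank, and each of them changes when modes are merged. As a result many norms have been proposed, each suited to a particular structure.

Wimalawarne and Mamitsuka [26] observed that none of the known norms is best for all tensors, and that the suitable rank is rarely known before learning. They applied the tensor nuclear norm to reshaped tensors and combined several reshapings in a latent norm. Their generalization bound for the latent norm is governed by the largest dimensions among the reshapings used, so the reshapings must still be selected with care. This raises the question of whether a single norm can perform as well as an optimal estimator that is told the best format, reshaping and rank.

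In this paper we show that such a norm exists, up to a logarithmic factor, if it may depend on the sampling distribution and the sample size. Its dual ball is built from a set of sampled sign patterns, and this set is selected by a variational principle. We prove an oracle inequality with leading constant one and a remainder of order $1/m$, up to the logarithm. We then prove lower bounds, valid for all norms, which show that neither dependence can be removed. For rank-one tensors of fixed order, the best rate for a norm that ignores the sampling distribution is of order $\sqrt{n/m}$, while the calibrated norm attains $n\log m/m$.

We use the following notation. Tensors belong to $\mathbb R^{n_1\times\cdots\times n_K}$, where $K\ge2$ and all $n_k\ge2$, and $N=n_1\cdots n_K$. We write $\mathcal W_\omega$ for the entry with multi-index $\omega$, and $\mathcal E_\omega$ for the corresponding standard basis tensor. The norms $\|\cdot\|_1$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\infty$ are entrywise, and $\mathsf B=\{\mathcal W:\|\mathcal W\|_\infty\le1\}$. For a distribution $\mu$ on the entries, $\|\mathcal W\|_\mu^2=\sum_\omega\mu(\omega)\mathcal W_\omega^2$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

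## 2 Review of Tensor Norms and Their Bounds

The overlapped and latent trace norms [22] and the square norm [15] apply the matrix nuclear norm to unfoldings. The tensor nuclear norm [28] targets the CP rank, and its reshaped and latent versions were introduced in [26]. These nuclear norms lie between $\|\cdot\|_{\rm F}$ and $\|\cdot\|_1$. A penalized solution in $\mathsf B$ therefore has Frobenius norm at most $m$, since its unobserved entries could be set to zero without changing the loss. Such a solution cannot approximate a tensor with entries of constant size unless $m$ is at least of order $\sqrt N$.

Norms of max type avoid this restriction. Ghadermarzy, Plan and Yılmaz [8] obtain a mean squared error of order $\sqrt{n/m}$ for fixed rank and order. Foster and Risteski [7] obtain a fast rate for three modes with a sum-of-squares norm, with $n^{3/2}$ in place of $n$. Nonconvex methods attain the parametric rate in a known format under incoherence and conditioning assumptions [4, 27].

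Raskutti, Yuan and Chen [17] asked, in the setting of tensor regression, whether convex regularization can be minimax optimal for low-rank tensors. Combinations of standard norms are known to fail [15, 16]. The choice of an optimal convex regularizer for linear measurements is studied in [5, 23].

The rate that we prove can also be reached by aggregation procedures, such as the star algorithm [2] and Q-aggregation [11]. These procedures do not minimize the empirical loss plus a fixed convex penalty, and plain minimization over a convex hull is suboptimal [10]. Our contribution is that regularization by a norm attains this rate.

The closest precedents for our lower bounds concern particular regularizers. Salakhutdinov and Srebro [18] used two unevenly sampled blocks to show that the trace norm suffers under non-uniform sampling. Zhang, Wainwright and Jordan [29] proved slow rates for coordinate-separable penalties in sparse regression.

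## 3 Proposed Method: The Calibrated Norm

### 3.1 Reshaped Formats

Following [26], a reshaping is given by an ordered partition $(D_1,\ldots,D_M)$ of the modes. It views a tensor as an $M$-mode tensor with dimensions $N_j=\prod_{k\in D_j}n_k$.

**Definition 1 (Parameter count)** A *basic model* consists of a reshaping and one of the following formats for the reshaped tensor:

- CP format with rank $r$, which has $r\sum_jN_j$ parameters.
- Tucker format with ranks $r_1,\ldots,r_M$, which has $\prod_jr_j+\sum_jr_jN_j$ parameters.
- Tensor ring format with ranks $r_1,\ldots,r_M$ and $r_0=r_M$, which has $\sum_jr_{j-1}N_jr_j$ parameters. The case $r_0=1$ is the tensor train format.

A *model* is a nonempty finite list of basic models. It contains the tensors that are sums of one tensor from each member of the list, and its number of parameters is the total over the list. We write $d(\mathcal W)$ for the least number of parameters of a model that contains $\mathcal W$.

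Sums over several reshapings are the structures targeted by the latent norm of [26]. We place no bound on the factors or on the summands.

### 3.2 Dictionaries

A *dictionary* is a finite or countable list of tensors $\mathcal D_j\in\mathsf B$ with weights $\pi_j>0$ and $\sum_j\pi_j\le1$.

Fix a sampling distribution $\mu$ and a sample size $m$. The *tensor dictionary* is defined as follows. For each model, take a maximal set of tensors of the model that lie in $\mathsf B$ and have pairwise $L_1(\mu)$ distances greater than $1/m$. If the model has $d$ parameters, divide the weight $(30K)^{-d}$ equally among these tensors. Lemma 6 shows that each such set is finite and that the weights sum to at most one.

### 3.3 Calibrated Norm

Let $\mathcal Z_1,\ldots,\mathcal Z_m$ be independent random tensors. Each equals $0$ with probability $1/2$, and equals each of $\pm\mathcal E_\omega$ with probability $\mu(\omega)/4$. Put $\mathcal Y=\sum_i\mathcal Z_i$, and let $\mathsf Y$ be the finite set of its possible values.

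**Definition 2 (Calibrated norm)** For a nonempty set $\mathsf K\subset\mathsf Y$ with $\mathsf K=-\mathsf K$, let

$$h_{\mathsf K}(\mathcal W)=\max_{y\in\mathsf K}\langle y,\mathcal W\rangle,\qquad J(\mathsf K)=\log\mathbb P(\mathcal Y\in\mathsf K)-\frac1m\sum_j\pi_jh_{\mathsf K}(\mathcal D_j).\tag{1}$$

Fix a set $\mathsf K$ that maximizes $J$. The calibrated norm of the dictionary is

$$\|\mathcal W\|_{\rm cal}=h_{\mathsf K}(\mathcal W)+\|\mathcal W\|_\infty.$$

The first term of $J$ favors a dual ball that contains much of the sampling noise. The second favors small norms for the dictionary elements. At a maximizer, many noise patterns are approximate subgradients at each $\mathcal D_j$, because otherwise deleting these patterns would increase $J$. The construction resembles the variational solution of Minkowski's problem on polytopes with prescribed facet areas [19].

### 3.4 Completion Model

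We observe independent copies $(\omega_i,x_i)$, $i=1,\ldots,m$, of a pair $(\omega,x)$ with $\omega\sim\mu$. The conditional distribution of the label $x$ is arbitrary. We assume that $\mathbb E|l(x,0)|<\infty$ and that, for some $\Lambda,\alpha>0$ and every $x$,

$$l(x,\cdot)\text{ is }\Lambda\text{-Lipschitz and }t\mapsto l(x,t)-\alpha t^2\text{ is convex on }[-1,1].\tag{2}$$

The squared loss with labels in $[-1,1]$ satisfies (2) with $\Lambda=4$ and $\alpha=1$. The logistic loss for binary labels also satisfies (2). The completion model is

$$\widehat{\mathcal W}\in\arg\min_{\mathcal W\in\mathsf B}\ \sum_{i=1}^ml(x_i,\mathcal W_{\omega_i})+12\Lambda\|\mathcal W\|_{\rm cal}.\tag{3}$$

The norm does not depend on the observations or on the loss.

## 4 Theory

We measure performance by the risk $L(\mathcal W)=\mathbb E\,l(x,\mathcal W_\omega)$. If $\mu$ is uniform on a set of entries and $x=\mathcal X_\omega$ for an arbitrary tensor $\mathcal X$, this is the analogue of the transductive setting of [26] for sampling with replacement.

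The first theorem holds for any dictionary.

**Theorem 1** *Fix $\mu$, $m$ and a dictionary, and suppose that the loss satisfies (2). For every $j$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, every solution of (3) satisfies*

$$L(\widehat{\mathcal W})\le L(\mathcal D_j)+\frac{C\Lambda^2}{\alpha m}\log\frac{2m}{\pi_j\delta}.$$

The tensor dictionary then gives our main result.

**Theorem 2** *Fix $\mu$ and $m$, and use the calibrated norm of the tensor dictionary. For every loss satisfying (2), every label distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$, every solution of (3) satisfies*

$$L(\widehat{\mathcal W})\le\inf_{\mathcal W\in\mathsf B}\left\{L(\mathcal W)+\frac{C\Lambda^2}{\alpha}\cdot\frac{d(\mathcal W)\log(Km)+\log(1/\delta)}{m}\right\}.$$

Theorem 2 does not assume that the data have low rank. The estimator attains the best balance between approximation error and parameter count over all formats, reshapings and ranks. In contrast with the bound for the latent norm of [26], the presence of unsuitable reshapings does not weaken the bound.

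Table 1 lists some cases. In each row $d\le(K+1)q$, so for $m\ge q$ the one norm is minimax optimal in all rows up to a factor $O(K\log(Km))$.

**Table 1:** Bounded tensors with $n_1=\cdots=n_K=n$ and $r$ dividing $n$, under uniform sampling and the squared loss with labels in $[-1,1]$. The calibrated norm has expected excess risk $O(d\log(Km)/m)$. Every estimator, even one that knows the structure, has worst-case expected excess risk at least $c\min(1,q/m)$.

| Structure | $d$ | $q$ |
|---|---|---|
| CP rank $r$ | $Krn$ | $rn$ |
| Multilinear rank $(r,\ldots,r)$ | $r^K+Krn$ | $\max(r^K,rn)$ |
| Tensor train or ring ranks $r$, with $K\ge3$ | $Kr^2n$ | $r^2n$ |
| CP rank $r$ after a reshaping with $M\ge2$ | $r\sum_jN_j$ | $r\max_jN_j$ |

### 4.1 Necessity of Calibration

We now consider arbitrary norms. In this subsection $n_1=\cdots=n_K=n\ge4$, the loss is the squared loss, and

$$x_i=\mathcal X_{\omega_i}+\xi_i/2,$$

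where $\|\mathcal X\|_\infty=1/2$ and the $\xi_i$ are independent uniform signs. The excess risk of $\mathcal W$ is then $\|\mathcal W-\mathcal X\|_\mu^2$.

The next theorem shows that the norm must depend on the sampling distribution.

**Theorem 3** *Let $\Phi$ be any norm, and let $Cn\log^2n\le m\le n(n/4)^{2K-2}$. There are a distribution $\mu$ and a rank-one tensor $\mathcal X$ such that the following holds with probability at least $c$. For every $\tau\ge0$, every minimizer $\mathcal W$ of the empirical loss over $\{\mathcal W\in\mathsf B:\Phi(\mathcal W)\le\tau\}$ satisfies*

$$\|\mathcal W-\mathcal X\|_\mu^2\ge c\sqrt{n/m}.$$

Every penalized solution is also a constrained solution, so the theorem covers any rule for selecting the regularization parameter. The bound is sharp for fixed $K$. Indeed, the convex hull of the rank-one sign tensors, which is the unit ball of the atomic norm in [8], contains every rank-one tensor in $\mathsf B$. It has at most $2^{Kn}$ vertices, so the standard Rademacher bound gives expected excess risk $O(\sqrt{Kn/m})$ for every $\mu$.

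The last theorem shows that the norm must also depend on the sample size.

**Theorem 4** *Let $K\ge3$, let $n\ge C$ be a power of two, and let $\mu$ be uniform. For every norm $\Phi$ there are a sample size $m\in\{\lceil n^{(K+1)/3}\rceil,\,N^3\}$ and a rank-one tensor $\mathcal X$ such that the following holds with probability at least $c$. For every $\lambda>0$, every minimizer $\mathcal W$ over $\mathsf B$ of the empirical loss plus $\lambda\Phi$ satisfies*

$$\|\mathcal W-\mathcal X\|_\mu^2\ge c\,n^{(K-2)/3}\cdot\frac nm.$$

The second sample size exceeds the number of entries. Theorem 4 therefore leaves open whether one norm can serve all $m\le N$.

## 5 Optimization

Once $\mathsf K$ is known, (3) is a convex program with a polyhedral penalty. For the squared loss it is a quadratic program. However, $\mathsf K$ may be exponentially large, and we do not give an efficient way to find it. The results of Barak and Moitra [3] indicate that a computational obstacle is inherent: an efficient completion method for three-mode tensors with polynomially fewer than $n^{3/2}$ observations would improve the known algorithms for refuting random constraint satisfaction problems.

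## 6 Conclusions

We have shown that one norm, calibrated to the sampling distribution and the sample size, adapts to the rank, format and reshaping of a bounded tensor at the parametric rate, up to a logarithmic factor. The variety of tensor ranks is therefore not a statistical obstacle to norm regularization. Ignoring the sampling scheme is such an obstacle, for every norm.

It remains open whether the logarithm can be removed, and whether one norm suffices for all $m\le N$ under uniform sampling. Another question is how closely tractable norms can approach the calibrated norm.

## A Dual Ball of the Calibrated Norm

The dual unit ball of $\|\cdot\|_{\rm cal}$ is the sum of the convex hull of $\mathsf K$ and the unit ball of $\|\cdot\|_1$. The next lemma shows that it has a large cap in the direction of each dictionary element.

**Lemma 1** *Let $\mathsf A_j=\{y\in\mathsf K:\langle y,\mathcal D_j\rangle\ge h_{\mathsf K}(\mathcal D_j)-1\}$. Then*

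$$\mathbb P(\mathcal Y\in\mathsf A_j)\ge\frac{\pi_j}{4em},$$

*and every tensor $\mathcal H$ satisfies*

$$\|\mathcal D_j+\mathcal H\|_{\rm cal}-\|\mathcal D_j\|_{\rm cal}\ge\max_{y\in\mathsf A_j}\langle y,\mathcal H\rangle-2.$$

*Proof* We have $0\le h_{\mathsf K}\le h_{\mathsf Y}\le m$ on $\mathsf B$. Hence $\log\mathbb P(\mathcal Y\in\mathsf K)\ge J(\mathsf K)\ge J(\mathsf Y)\ge-1$.

Let $\mathsf K'=\mathsf K\setminus(\mathsf A_j\cup-\mathsf A_j)$. If $\mathsf K'$ is nonempty, then $h_{\mathsf K'}\le h_{\mathsf K}$ everywhere and $h_{\mathsf K'}(\mathcal D_j)\le h_{\mathsf K}(\mathcal D_j)-1$. The inequality $J(\mathsf K')\le J(\mathsf K)$ therefore gives

$$\mathbb P(\mathcal Y\in\mathsf K')\le e^{-\pi_j/m}\,\mathbb P(\mathcal Y\in\mathsf K).$$

This also holds when $\mathsf K'$ is empty. Since $\mathcal Y$ is symmetric,

$$2\,\mathbb P(\mathcal Y\in\mathsf A_j)\ge e^{-1}(1-e^{-\pi_j/m})\ge\frac{\pi_j}{2em}.$$

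Finally, for $y\in\mathsf A_j$,

$$\|\mathcal D_j+\mathcal H\|_{\rm cal}\ge\langle y,\mathcal D_j+\mathcal H\rangle\ge h_{\mathsf K}(\mathcal D_j)-1+\langle y,\mathcal H\rangle\ge\|\mathcal D_j\|_{\rm cal}-2+\langle y,\mathcal H\rangle.\qquad\square$$

## B Proofs of Theoretical Analysis

### B.1 A Concentration Inequality

We need a variant of Talagrand's convex distance inequality [21]. We prove it by Marton's coupling method [14], with a barycentric cost of the kind studied in [9].

Let $Q_0$ be the law of $\mathcal Z_1$, and fix $\beta\in(0,1]$. For a point $z$ in the support of $Q_0$ and a distribution $\nu$ on this support with mean $\bar\nu$, put

$$\operatorname{cost}(z,\nu)=\sup_{\|\mathcal H\|_\infty\le2}\left\{\langle z-\bar\nu,\mathcal H\rangle-\beta\langle z,\mathcal H\rangle^2-\beta\|\mathcal H\|_\mu^2\right\}.$$

This cost lies in $[0,4]$.

**Lemma 2** *For any distributions $Q_1,Q_2$ on the support of $Q_0$, there is a Markov kernel $(\nu_z)$ that maps $Q_1$ to $Q_2$ and satisfies*

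$$\mathbb E_{z\sim Q_1}\operatorname{cost}(z,\nu_z)\le\frac{256}\beta\big({\rm KL}(Q_1\|Q_0)+{\rm KL}(Q_2\|Q_0)\big).$$

*Proof* For $a=1,2$, let $g_a=dQ_a/dQ_0$ and $h_a^2=\int(\sqrt{g_a}-1)^2dQ_0$. Put $h^2=h_1^2+h_2^2$. We use the standard inequalities ${\rm TV}(Q_a,Q_0)\le h_a$ and $h_a^2\le{\rm KL}(Q_a\|Q_0)$ [24]. If $h>1/8$, any kernel from $Q_1$ to $Q_2$ has cost at most $4\le256h^2$.

Suppose that $h\le1/8$. Then $Q_1(0)\ge3/8$ and $\sum_z(Q_2(z)-Q_1(z))_+\le1/4$, so the following kernel is well defined.

- A point $z\ne0$ moves to $0$ with probability $\rho(z)=(1-g_2(z)/g_1(z))_+$, and otherwise stays. We take $\rho(z)=0$ if $g_1(z)=0$.
- The point $0$ moves to each $z\ne0$ with probability $(Q_2(z)-Q_1(z))_+/Q_1(0)$, and otherwise stays.

The image of $Q_1$ agrees with $Q_2$ at every nonzero point, so it equals $Q_2$.

The cost at $z\ne0$ is at most $\rho(z)^2/(4\beta)$. Since $g_1\rho^2\le4(\sqrt{g_1}-\sqrt{g_2})^2$, these points contribute at most $2h^2/\beta$.

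For the point $0$ we use

$$|g_a-1|\le2|\sqrt{g_a}-1|+(\sqrt{g_a}-1)^2,\qquad\int\langle z,\mathcal H\rangle^2dQ_0=\tfrac12\|\mathcal H\|_\mu^2.$$

By the Cauchy–Schwarz inequality, for $\|\mathcal H\|_\infty\le2$,

$$Q_1(0)\,|\langle\bar\nu_0,\mathcal H\rangle|\le\int|g_2-g_1|\,|\langle z,\mathcal H\rangle|\,dQ_0\le2h\|\mathcal H\|_\mu+2h^2.$$

Thus the point $0$ contributes at most

$$\sup_{t\ge0}\left(2ht+2h^2-\tfrac38\beta t^2\right)=\frac{8h^2}{3\beta}+2h^2.$$

The total cost is at most $7h^2/\beta$. $\square$

**Lemma 3** *For a nonempty set $\mathsf A\subset\mathsf Y$, let*

$$G_{\mathsf A}=\sup_{\|\mathcal H\|_\infty\le2}\Big\{\langle\mathcal Y,\mathcal H\rangle-\max_{y\in\mathsf A}\langle y,\mathcal H\rangle-\beta\sum_i\langle\mathcal Z_i,\mathcal H\rangle^2-\beta m\|\mathcal H\|_\mu^2\Big\}.$$

*Then $\mathbb E\exp(\beta G_{\mathsf A}/256)\le1/\mathbb P(\mathcal Y\in\mathsf A)$.*

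*Proof* Let $Q$ have density proportional to $\exp(\beta G_{\mathsf A}/256)$ with respect to $Q_0^m$. Let $Q'$ be $Q_0^m$ conditioned on the sum belonging to $\mathsf A$.

Draw $\mathcal Z=(\mathcal Z_1,\ldots,\mathcal Z_m)$ from $Q$. For $i=1,\ldots,m$ in turn, let $\nu^i$ be the kernel of Lemma 2 from the conditional law of the $i$th coordinate under $Q$ given $\mathcal Z_{<i}$ to its conditional law under $Q'$ given $\mathcal Z'_{<i}$. Draw $\mathcal Z_i'$ from $\nu^i_{\mathcal Z_i}$.

The sequence $\mathcal Z'_{<i}$ is a randomized function of $\mathcal Z_{<i}$. Hence further conditioning on it does not change the law of $\mathcal Z_i$ given $\mathcal Z_{<i}$. It follows that $\mathcal Z'$ has law $Q'$, and in particular $\sum_i\mathcal Z_i'\in\mathsf A$. For every $\mathcal H$,

$$\max_{y\in\mathsf A}\langle y,\mathcal H\rangle\ge\sum_i\mathbb E\big[\langle\mathcal Z'_i,\mathcal H\rangle\mid\mathcal Z\big]=\sum_i\mathbb E\big[\langle\bar\nu^i_{\mathcal Z_i},\mathcal H\rangle\mid\mathcal Z\big].$$

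Therefore $G_{\mathsf A}\le\sum_i\mathbb E[\operatorname{cost}(\mathcal Z_i,\nu^i_{\mathcal Z_i})\mid\mathcal Z]$. Lemma 2 and the chain rule for relative entropy give

$$\frac\beta{256}\,\mathbb E_QG_{\mathsf A}-{\rm KL}(Q\|Q_0^m)\le{\rm KL}(Q'\|Q_0^m)=\log\frac1{\mathbb P(\mathcal Y\in\mathsf A)}.$$

By the definition of $Q$, the left side equals $\log\mathbb E_{Q_0^m}\exp(\beta G_{\mathsf A}/256)$. $\square$

### B.2 Upper Bounds

We use the contraction inequality in the form established in the proof of Theorem 4.12 of [12].

**Lemma 4 (Ledoux and Talagrand)** *Let $F$ be convex and increasing, let $T\subset\mathbb R^2$ be bounded, and let $\sigma$ be a uniform sign. If $\varphi$ is $b$-Lipschitz and $\varphi(0)=0$, then*

$$\mathbb EF\Big(\sup_{t\in T}\,(t_1+\sigma\varphi(t_2))\Big)\le\mathbb EF\Big(\sup_{t\in T}\,(t_1+\sigma bt_2)\Big).$$

*Proof of Theorem 1:* Comparing the slopes of the loss at $-1$ and $1$ shows that $\alpha\le\Lambda/2$. Write $\mathcal D=\mathcal D_j$. All suprema below are over $\mathcal H\in\mathsf B-\mathcal D$. Define

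$$\Delta(\mathcal H)=12\Lambda\big(\|\mathcal D+\mathcal H\|_{\rm cal}-\|\mathcal D\|_{\rm cal}\big),$$

$$f_i(\mathcal H)=l(x_i,\mathcal D_{\omega_i}+\mathcal H_{\omega_i})-l(x_i,\mathcal D_{\omega_i})+\tfrac{2\alpha}3\mathcal H_{\omega_i}^2.$$

As a function of $\mathcal H_{\omega_i}$, each $f_i$ vanishes at zero and has Lipschitz constant at most $\Lambda+8\alpha/3\le3\Lambda$.

Let $\widehat{\mathcal H}=\widehat{\mathcal W}-\mathcal D$. By (2) and optimality, the objective of (3) at $\mathcal D$ exceeds its minimum by at least $\alpha\sum_i\widehat{\mathcal H}_{\omega_i}^2$. Equivalently,

$$\sum_if_i(\widehat{\mathcal H})+\frac\alpha3\sum_i\widehat{\mathcal H}_{\omega_i}^2+\Delta(\widehat{\mathcal H})\le0.$$

For fixed $\mathcal H$ we have $\mathbb Ef_i(\mathcal H)=L(\mathcal D+\mathcal H)-L(\mathcal D)+\frac{2\alpha}3\|\mathcal H\|_\mu^2$. Hence $m(L(\widehat{\mathcal W})-L(\mathcal D))\le U$, where

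$$U=\sup_{\mathcal H}\Big\{\sum_i\big(\mathbb Ef_i(\mathcal H)-f_i(\mathcal H)\big)-\frac\alpha3\sum_i\mathcal H_{\omega_i}^2-\frac{2\alpha}3m\|\mathcal H\|_\mu^2-\Delta(\mathcal H)\Big\}.$$

We symmetrize while keeping the negative quadratic terms, as in the analysis of offset Rademacher complexity [13]. Take an independent copy $(\omega_i',x_i')$ of the sample, with functions $f_i'$. Write $\mathbb Ef_i$ as the expectation of $f_i'$, and write half of the term $\frac{2\alpha}3m\|\mathcal H\|_\mu^2$ as the expectation of $\frac\alpha3\sum_i\mathcal H_{\omega_i'}^2$. For $\theta>0$, Jensen's inequality bounds $\mathbb Ee^{\theta U}$ by

$$\mathbb E\exp\Big(\theta\sup_{\mathcal H}\Big\{\sum_i(f_i'-f_i)(\mathcal H)-\frac\alpha3\sum_i\big(\mathcal H_{\omega_i}^2+\mathcal H_{\omega_i'}^2\big)-\frac\alpha3m\|\mathcal H\|_\mu^2-\Delta(\mathcal H)\Big\}\Big).$$

Exchanging an observation with its copy leaves the quadratic terms unchanged. We may therefore multiply the differences $f_i'-f_i$ by independent uniform signs $\sigma_i$. The supremum is then at most the average of two identically distributed suprema, one for each sample. By convexity of the exponential,

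$$\mathbb Ee^{\theta U}\le\mathbb E\exp\Big(\theta\sup_{\mathcal H}\Big\{2\sum_i\sigma_if_i(\mathcal H)-\frac{2\alpha}3\sum_i\mathcal H_{\omega_i}^2-\frac\alpha3m\|\mathcal H\|_\mu^2-\Delta(\mathcal H)\Big\}\Big).$$

Conditionally on the sample, we apply Lemma 4 to one sign at a time. This replaces $2\sum_i\sigma_if_i(\mathcal H)$ by $6\Lambda\sum_i\sigma_i\mathcal H_{\omega_i}$.

Next, let $b_i$ be independent and uniform on $\{0,1\}$. The tensors $\mathcal Z_i=b_i\sigma_i\mathcal E_{\omega_i}$ have law $Q_0$. Since $\mathbb E(2b_i)=1$, Jensen's inequality gives

$$\mathbb Ee^{\theta U}\le\mathbb E\exp\Big(\theta\sup_{\mathcal H}\Big\{12\Lambda\langle\mathcal Y,\mathcal H\rangle-\frac{4\alpha}3\sum_i\langle\mathcal Z_i,\mathcal H\rangle^2-\frac\alpha3m\|\mathcal H\|_\mu^2-\Delta(\mathcal H)\Big\}\Big).$$

Take $\beta=\alpha/(36\Lambda)$. By Lemma 1, the last supremum is at most $12\Lambda(G_{\mathsf A_j}+2)$. With $\theta=\beta/(256\cdot12\Lambda)$, Lemmas 1 and 3 yield

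$$\mathbb Ee^{\theta U}\le e^{24\Lambda\theta}\,\frac{4em}{\pi_j}.$$

By Markov's inequality, with probability at least $1-\delta$,

$$U\le24\Lambda+\frac1\theta\log\frac{4em}{\pi_j\delta}\le\frac{C\Lambda^2}\alpha\log\frac{2m}{\pi_j\delta}.\qquad\square$$

To bound the size of the tensor dictionary we count sign patterns, as was done for matrices in [20], and apply Dudley's sampling argument [6].

**Lemma 5 (Warren [25], in the form given in [1])** *If $k\ge d$, then $k$ real polynomials of degree at most $D$ in $d$ variables have at most $(8eDk/d)^d$ sign patterns in $\{-,0,+\}^k$.*

**Lemma 6** *The weights of the tensor dictionary sum to at most one. A model with $d$ parameters contributes at most $(174(K+1)m)^{2d}$ tensors.*

*Proof* A basic model with $d$ parameters has $d\ge\sum_jN_j\ge2K$, and each of its ranks is at most $d$. There are at most $K^K$ reshapings. The number of such basic models is therefore at most $3(Kd)^K$. This is at most $(e^2K)^d$, because

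$$\log3+2K\log K+K\log(d/K)\le d+d\log K+d.$$

The integer $d$ has fewer than $2^d$ compositions, so at most $(2e^2K)^d$ models have $d$ parameters. The total weight is at most $\sum_{d\ge1}(2e^2/30)^d\le1$.

In a model with $d$ parameters, each entry is a polynomial of degree at most $D=K+1$ in the parameters. Suppose that $P\ge2$ tensors of the model lie in $\mathsf B$ and have pairwise $L_1(\mu)$ distances greater than $1/m$. Draw $k=\max(d,\lceil4m\log P\rceil)$ independent pairs $(\omega,t)$, with $\omega\sim\mu$ and $t$ independent and uniform on $[-1,1]$.

For two of the tensors, one such pair gives different signs to $\mathcal W_\omega-t$ with probability greater than $1/(2m)$. Since $\binom P2e^{-k/(2m)}<1$, some draw gives distinct sign patterns to all $P$ tensors. Put $u=(\log P)/d$. Lemma 5 gives

$$e^u\le8eD(4mu+1)\le64eDm\,e^{u/2}.$$

Hence $u\le2\log(174Dm)$. $\square$

*Proof of Theorem 2:* Fix $\mathcal W\in\mathsf B$ and a model with $d=d(\mathcal W)$ parameters that contains it. By maximality, this model contributes a tensor $\mathcal D_j$ within $L_1(\mu)$ distance $1/m$ of $\mathcal W$. Thus $L(\mathcal D_j)\le L(\mathcal W)+\Lambda/m$. By Lemma 6,

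$$\log(1/\pi_j)\le d\log(30K)+2d\log(174(K+1)m)\le Cd\log(Km).$$

Theorem 1 now gives the stated bound for this $\mathcal W$. The bound does not depend on the sample, so we may choose $\mathcal W$ to attain its infimum within $\Lambda^2/(\alpha m)$. Increasing $C$ absorbs this error. $\square$

*Lower bounds in Table 1:* This is the standard hypercube argument. Let $g:[n]\to[r]$ have fibers of equal size. For an arbitrary function $f$, the tensors with entries

$$f(i_1,g(i_2)),\qquad f(g(i_1),\ldots,g(i_K)),\qquad f(g(i_1),i_2,g(i_3))$$

have, respectively, CP and multilinear ranks at most $r$, multilinear ranks at most $r$, and tensor train ranks at most $r$. For the last row of the table, use the first form with the largest reshaped mode in place of $i_1$ and another reshaped mode in place of $i_2$.

In each row, the class therefore contains all tensors in $\mathsf B$ that are constant on each of $q$ cells of equal size. Give each cell the value $\pm\rho$, where $\rho=\frac14\min(1,\sqrt{q/m})$, and let the labels be signs with these means. Changing one cell changes the law of the sample by relative entropy at most $3\rho^2m/q\le3/16$. Assouad's lemma [24] gives expected excess risk at least $c\rho^2$. $\square$

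### B.3 Lower Bounds for Arbitrary Norms

A *block* is a set of entries $I=[n]\times I_2\times\cdots\times I_K$ in which each $|I_k|$ is a power of two. Put $s=|I|/n$, and write $\|\cdot\|_I$ for the $L_2$ norm under the uniform distribution on $I$.

Tensor products of rows of Sylvester–Hadamard matrices give $s$ mutually orthogonal rank-one sign tensors $v_1,\ldots,v_s$ on $I_2\times\cdots\times I_K$. Let $\mathsf S_I$ be the set of tensors $u\otimes v_j$ with $u\in\{\pm1\}^n$, extended by zero outside $I$. For $\mathcal S\in\mathsf S_I$, define

$$\tau(\mathcal S)=\min\{\Phi(\mathcal A):\mathcal A\in\mathsf B,\ \langle\mathcal A,\mathcal S\rangle\ge|I|/4\}.$$

The next lemma finds, in every sufficiently large ball of $\Phi$, a small tensor that is well correlated with the noise.

**Lemma 7** *Let $(\omega_i,\xi_i)$, $i=1,\ldots,k$, be independent and uniform on $I\times\{\pm1\}$, where $k\ge3|I|\log|I|$. With probability at least $2^{-9}$, there is $\mathcal A\in\mathsf B$ such that*

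$$\Phi(\mathcal A)\le\max_{\mathcal S\in\mathsf S_I}\tau(\mathcal S),\qquad\sum_i\xi_i\mathcal A_{\omega_i}\ge\frac{\sqrt{nk}}{16},\qquad\|\mathcal A\|_I^2\le\frac Cs,\tag{4}$$

*and every tensor $\mathcal W$ satisfies*

$$\sum_i\mathcal W_{\omega_i}^2\le6k\|\mathcal W\|_I^2,\qquad\Big|\sum_i\xi_i\mathcal W_{\omega_i}\Big|\le C\sqrt{k|I|}\,\|\mathcal W\|_I.\tag{5}$$

*Proof* Let $\mathcal A^j(u)$ attain $\tau(u\otimes v_j)$. Since $\Phi$ is even, we can choose these tensors so that $\mathcal A^j(-u)=-\mathcal A^j(u)$.

Write $\omega_i=(a_i,b_i)$ with $a_i\in[n]$, and put

$$\zeta_{ij}=\xi_iv_j(b_i),\qquad S_{aj}=\sum_{i:a_i=a}\zeta_{ij}.$$

Let $u^j_a$ be the sign of $S_{aj}$, with ties broken by independent fair coins. Define

$$\mathcal A=\frac1s\sum_{j=1}^s\mathcal A^j(u^j).$$

By convexity, $\mathcal A$ lies in $\mathsf B$ and satisfies the first inequality in (4).

For $j\ne j'$, orthogonality shows that $(\zeta_{ij},\zeta_{ij'})$ is uniform on $\{\pm1\}^2$ and independent of $a_i$. Hence $u^j$ and $u^{j'}$ are independent and uniform. Each $\mathcal A^j(u^j)$ has mean zero, so $\mathbb E\|\mathcal A\|_I^2\le1/s$.

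Let $T_j=\sum_i\xi_i\mathcal A^j(u^j)_{\omega_i}$. For fixed $j$, the indices $b_i$ are independent of all the pairs $(a_i,\zeta_{ij})$. Also, $u^j$ is independent of $(|S_{aj}|)_a$. Averaging first over the $b_i$ gives

$$\mathbb ET_j=\mathbb E|S_{1j}|\cdot\frac1s\,\mathbb E\langle\mathcal A^j(u^j),u^j\otimes v_j\rangle\ge\frac n4\,\mathbb E|S_{1j}|.$$

We have $\mathbb ES_{1j}^2=k/n\ge1$ and $\mathbb ES_{1j}^4\le4(k/n)^2$. Hölder's inequality gives $\mathbb E|S_{1j}|\ge\frac12\sqrt{k/n}$, so $\mathbb ET_j\ge\sqrt{nk}/8$.

For the second moment, fix $u$ and let $T_{aj}(u)=\sum_{i:a_i=a}\xi_i\mathcal A^j(u)_{\omega_i}$. Reversing all signs $\xi_i$ with $a_i=a$, together with the tie-breaking coin, reverses $u^j_a$ and preserves the squares of all these sums. The squares are therefore independent of $u^j$. By the Cauchy–Schwarz inequality,

$$\mathbb ET_j^2\le n\,2^{-n}\sum_u\sum_a\mathbb E\,T_{aj}(u)^2\le nk.$$

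The average $T=\sum_i\xi_i\mathcal A_{\omega_i}$ of the $T_j$ obeys the same two moment bounds. Since $\mathbb ET\le t+(\mathbb ET^2\,\mathbb P(T\ge t))^{1/2}$ for $t\ge0$, we obtain $\mathbb P(T\ge\sqrt{nk}/16)\ge2^{-8}$.

By Markov's inequality, each of the bounds $\|\mathcal A\|_I^2\le2^{11}/s$ and $\|\sum_i\xi_i\mathcal E_{\omega_i}\|_{\rm F}^2\le2^{11}k$ fails with probability at most $2^{-11}$. The latter bound implies the second inequality in (5). By the Chernoff bound, the probability that some entry is sampled more than $6k/|I|$ times is at most $|I|\,2^{-6k/|I|}\le2^{-11}$. If no entry is, the first inequality in (5) holds. Finally, $2^{-8}-3\cdot2^{-11}\ge2^{-9}$. $\square$

Every constrained or penalized solution $\mathcal W$ minimizes the empirical loss over the convex set $\{\mathcal A\in\mathsf B:\Phi(\mathcal A)\le\Phi(\mathcal W)\}$. Hence

$$\sum_i(x_i-\mathcal W_{\omega_i})(\mathcal A_{\omega_i}-\mathcal W_{\omega_i})\le0\quad\text{for all }\mathcal A\in\mathsf B\text{ with }\Phi(\mathcal A)\le\Phi(\mathcal W).\tag{6}$$

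*Proof of Theorem 3:* Let $s$ be the power of two with $\frac12\sqrt{m/n}<s\le\sqrt{m/n}$. Since $s\le(n/4)^{K-1}$, it is a product of $K-1$ powers of two that are each at most $n/2$. Thus there are disjoint blocks $I$ and $I'$ of size $ns$.

Let $\mathcal S^*$ maximize $\tau$ over $\mathsf S_I\cup\mathsf S_{I'}$, and name the blocks so that $\mathcal S^*\in\mathsf S_{I'}$. Set $\mathcal X=\mathcal S^*/2$ and $p=\eta/s$, where $\eta\le1/8$ is a small absolute constant. Let $\mu$ spread mass $p$ uniformly over $I'$ and mass $1-p$ uniformly over $I$.

With probability at least $3/4$, at most $4pm$ observations fall in $I'$. Condition on which observations do so. The number $k$ of observations in $I$ is then at least $m/2$. We have $k/|I|\ge s/2$, and this is at least $3\log(ns)$ by the lower bound on $m$. Lemma 7 therefore applies to the observations in $I$. We work on the event that its conclusions hold.

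Suppose that a solution $\mathcal W$ satisfies $\|\mathcal W-\mathcal X\|_\mu^2\le p/16$. Then $\|\mathcal W-\mathcal X\|_{I'}\le1/4$, so $\langle\mathcal W,\mathcal S^*\rangle\ge|I'|/4$. Consequently

$$\Phi(\mathcal W)\ge\tau(\mathcal S^*)\ge\Phi(\mathcal A),$$

and (6) applies to the tensor $\mathcal A$ of Lemma 7.

Each observation in $I'$ contributes at least $-4$ to the sum in (6). On $I$ we have $x_i=\xi_i/2$ and $\|\mathcal W\|_I^2\le p$. By (4), (5) and the Cauchy–Schwarz inequality, the sum is at least

$$\begin{aligned}&\sum_{i:\,\omega_i\in I}\Big(\tfrac12\xi_i\mathcal A_{\omega_i}-\tfrac12\xi_i\mathcal W_{\omega_i}-\mathcal W_{\omega_i}\mathcal A_{\omega_i}\Big)-16pm\\&\qquad\ge c\sqrt{nm}-C\sqrt{mnsp}-Cm\sqrt{p/s}-16pm\ \ge\ (c-C\sqrt\eta)\sqrt{nm}.\end{aligned}$$

The last step uses $m/s<2\sqrt{nm}$. For small $\eta$ the right side is positive, which contradicts (6). Hence every solution has excess risk greater than $p/16\ge(\eta/16)\sqrt{n/m}$. $\square$

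*Proof of Theorem 4:* Take the block $I$ of all entries, so that $s=N/n$. Let $\mathcal S^*$ maximize $\tau$ over $\mathsf S_I$, with value $\tau^*$. Let $\omega^*$ maximize $\Phi(\mathcal E_\omega)$, with value $\phi$. Then $\Phi\le\phi\|\cdot\|_1$. Put $m_1=\lceil n^{(K+1)/3}\rceil$, so that $n\le m_1\le N$ and $m_1^3\le8nN$.

*Case 1: $m_1\phi<\tau^*$.* Take $m=m_1$ and $\mathcal X=\mathcal S^*/2$. Setting the unobserved entries of a solution $\mathcal W$ to zero preserves its loss. Since $\lambda>0$, it follows that $\Phi(\mathcal W)\le m_1\phi<\tau^*$. Hence $\langle\mathcal W,\mathcal S^*\rangle<N/4$, and

$$\|\mathcal W-\mathcal X\|_\mu^2>\frac1{16}=\frac{m_1}{16m}.$$

*Case 2: $m_1\phi\ge\tau^*$.* Take $m=N^3$ and $\mathcal X=\mathcal E_{\omega^*}/2$. By Lemma 7 and Chebyshev's inequality, with probability at least $2^{-10}$ we have (4), (5) and $|\sum_i\xi_i\mathcal X_{\omega_i}|\le C\sqrt{m/N}$.

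Suppose that a solution $\mathcal W=\mathcal X+\mathcal H$ satisfies $\|\mathcal H\|_\mu^2\le\eta m_1/m$, where $\eta\le1/16$. Then $\|\mathcal H\|_1\le N\|\mathcal H\|_\mu\le1/4$, so

$$\Phi(\mathcal W)\ge\frac\phi2-\frac\phi4\ge t\tau^*,\qquad t=\frac1{4m_1}.$$

We may therefore apply (6) to $t\mathcal A$, which gives

$$\frac t2\sum_i\xi_i\mathcal A_{\omega_i}\le t\sum_i\mathcal H_{\omega_i}\mathcal A_{\omega_i}+\frac12\sum_i\xi_i\mathcal X_{\omega_i}+\frac12\sum_i\xi_i\mathcal H_{\omega_i}-\sum_i\mathcal H_{\omega_i}\mathcal X_{\omega_i}.$$

Put $\Gamma=\sqrt{m_1m/N}$. By (4) and $m_1^3\le8nN$, the left side is at least $c\Gamma$. The four terms on the right are at most

$$Ct\sqrt{n\eta}\,\Gamma,\qquad\frac{C\Gamma}{\sqrt{m_1}},\qquad C\sqrt{\eta Nm_1},\qquad C\sqrt\eta\,\Gamma.$$

Since $t\sqrt n\le1$ and $m\ge N^2$, their sum is at most $C(\sqrt\eta+n^{-1/2})\Gamma$. This is a contradiction when $\eta$ is small and $n$ is large.

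In both cases, with probability at least $c$, every solution has excess risk at least $cm_1/m\ge c\,n^{(K-2)/3}\,n/m$. $\square$
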